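# Double Robust Statistical Inference Requires Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the treatment specific mean in an observational study with a binary treatment. A number of methods aim to deliver root-$n$ confidence intervals for it as soon as either the propensity score or the outcome regression is estimated at a rate faster than $n^{-1/4}$. We show that this goal conceals a computational problem that can be much harder than fitting the correct model. Any estimator that supports such inference can be converted into an agnostic learner, that is, an algorithm that competes with the best member of the nuisance class when the class is arbitrarily misspecified. The conversion is unconditional and treats the estimator as a black box. For piecewise constant models that can be fitted at a nearly parametric rate we prove the converse: double robust inference is possible in polynomial time if and only if both classes of cells are agnostically learnable in polynomial time. We then give two separations. If noisy XOR is hard, there is a propensity model that can be fitted in linear time at a rate close to $n^{-1/2}$, in which root-$n$ inference is possible but not in polynomial time. If one-way functions exist, there are fixed, fully specified models in which an asymptotically linear estimator exists, yet at almost every distribution no polynomial-time estimator improves on the product of the two nuisance rates by more than an arbitrarily small power of $n$.

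## 1 Introduction

Let $O_1,\dots,O_n$ be independent draws of $O=(W,A,Y)$ from a distribution $P_0$ in a statistical model $\mathcal M$. Here $W$ contains the baseline covariates, $A$ is a binary treatment and $Y$ is a binary outcome. Write $g(W)=P(A=1\mid W)$ for the propensity score and $\bar Q(W)=P(Y=1\mid A=1,W)$ for the outcome regression. The target is $\psi_0=\Psi(P_0)$, where $\Psi(P)=E_P\bar Q(W)$. With the notation $Pf=\int f\,dP$, any working pair $(g,\bar Q)$ satisfies

$$
P_0\Big\{\frac{A}{g}(Y-\bar Q)+\bar Q\Big\}-\psi_0
=P_0\frac{(g_0-g)(\bar Q_0-\bar Q)}{g}. \tag{1}
$$

The bias of a double robust estimator is therefore bounded by a product of two errors. If one nuisance estimator is inconsistent, the bias can be as large as the error of the other, and Wald intervals fail.

Van der Laan (2012) proposed to remove this bias by additional targeting of the nuisance estimators. The goal, called double robust statistical inference, is a normal limit distribution when only one nuisance parameter is estimated well, typically at rate $o_P(n^{-1/4})$. The proposal was developed by Benkeser et al. (2017), Dukes et al. (2024), Bonvini et al. (2024) and L. van der Laan et al. (2024). Besides the rate, these results need a condition that links the error of the good estimator to the residual of the bad one.

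Some further information is known to be necessary. An analyst who has only the two fitted functions and bounds on their errors cannot beat the product rate (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). An analyst usually has more than this, however: the model is known, and the fitting algorithm can be rerun or redesigned. Statistically, this changes the answer. Hirshberg and Wager (2021), Gu et al. (2026) and Gu (2026) improve on the product rate by solving an adversarial optimization problem over a function class. For sparse linear and logistic models, corrections of this kind are convex programs (Athey et al., 2018; Bradic et al., 2019).

This leaves open whether the original goal can be reached by a feasible general method. *If a correct model for one nuisance parameter can be fitted quickly and accurately, can root-$n$ inference also be carried out quickly?* We show that under standard hardness assumptions the answer is no, and we identify the missing ingredient. It is the ability to fit the class when it is wrong, which is agnostic learning in the sense of Kearns et al. (1994).

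The closest statistical antecedent is Klaassen (1987), who showed that a locally asymptotically linear estimator yields an estimator of its influence curve. Our reduction needs only root-$n$ consistency, and it keeps track of computation. We also use several ideas from theoretical computer science:

- The passage from a test to a predictor is the hybrid argument of Yao (1982), as applied to learning by Vadhan (2017) and Kothari and Livni (2018).
- The iterative updates are those of agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010) and multicalibration (Hébert-Johnson et al., 2018). Kim et al. (2022) related multicalibration to propensity weighting.
- Section 5 combines the random-sign mixtures of Robins and Ritov (1997) and Robins et al. (2009) with the idea of a key that becomes readable only in large samples (Decatur et al., 1999; Servedio, 2000).

The main new step is to make an estimator of $\psi_0$ act as a test of an arbitrary regression problem, although we cannot simulate data from the relevant propensity score.

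Throughout, $g$ and $\bar Q$ take values in $[1/8,7/8]$. Untreated outcomes play no role, so we set $Y=0$ when $A=0$. The distribution $\mu$ of $W$ belongs to a given set $\mathcal U$, which may consist of one distribution or of all, and $\|\cdot\|$ is the norm of $L^2(\mu)$. For function classes $\mathcal G$ and $\mathcal Q$, the double robust model is

$$
\mathcal M(\mathcal G,\mathcal Q)=\{P:\ \mu\in\mathcal U,\ \text{and } g\in\mathcal G\text{ or }\bar Q\in\mathcal Q\}.
$$

The choice $\mathcal Q=\emptyset$ gives the model that restricts only the treatment mechanism. Algorithms may be randomized. A fitted function is a program, and bounds on running time also apply to evaluating it.

The article is arranged as follows. Section 2 extracts an agnostic learner from an arbitrary estimator. Section 3 proves the converse for piecewise constant models. Section 4 separates fitting from inference in a simple propensity model, and Section 5 does so at a fixed distribution for any pair of nuisance rates whose product is slower than root-$n$. A discussion follows, and all proofs are in the Appendix.

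## 2 Agnostic learning when using an arbitrary estimator of the treatment specific mean

Let $\mathcal F$ be a class of functions of $W$ with values in $[-1,1]$. An algorithm *learns $\mathcal F$ agnostically to accuracy $\gamma$* if the following holds for every distribution of $(W,Z)$ with $\mu\in\mathcal U$ and $|Z|\le1$. From independent copies of $(W,Z)$ it returns, with probability at least $2/3$, a $\{-1,1\}$-valued function $h$ such that

$$
E\,h(W)Z\ \ge\ \sup_{f\in\mathcal F}|E f(W)Z|-\gamma .
$$

Nothing is assumed about $E(Z\mid W)$, and $h$ need not belong to $\mathcal F$. One may always replace $Z$ by a random sign with conditional mean $Z$. For $\{-1,1\}$-valued classes this is the usual problem of nearly matching the smallest classification error in the class.

**Theorem 1** *Let $\beta,\gamma\in(0,1/2]$, $0<\rho\le\gamma^2/100$ and $\epsilon=24\rho/\gamma$. Put $\mathcal F_\epsilon=\{(1+\epsilon f)/2:f\in\mathcal F\}$ and $M=n/(\beta\rho)$.*

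**Model condition:** *Either (a) $\mathcal F_\epsilon\subset\mathcal G$, or (b) $\mathcal F_\epsilon\subset\mathcal Q$ and $\mathcal G$ contains the constant $1/2$.*

**Accuracy condition:** *An estimator $\psi_n$ based on $n$ observations satisfies, for all $P\in\mathcal M(\mathcal G,\mathcal Q)$,*

$$
P\{\psi_n\le\Psi(P)+\rho\}\ge\tfrac12+\beta,\qquad
P\{\psi_n\ge\Psi(P)-\rho\}\ge\tfrac12+\beta. \tag{2}
$$

*Then there is an algorithm that uses $\psi_n$ as a subroutine and learns $\mathcal F$ agnostically to accuracy $3\gamma$. It uses $\mathrm{poly}(M)$ pairs $(W,Z)$. Its number of calls to $\psi_n$, additional draws of $W$, and other operations is at most*

$$
\mathrm{poly}(M)\exp(5n\epsilon^2).
$$

*The polynomials are universal, and the algorithm does not depend on $\mathcal F$.*

Condition (2) holds with $\beta=1/6$ if the error is at most $\rho$ with probability $2/3$. Thus an estimator with error $O(n^{-1/2})$ gives a learner with cost $\mathrm{poly}(n)\exp\{O(\gamma^{-2})\}$. The estimator need not be asymptotically linear or estimate any nuisance parameter. The model condition says that the class allows weak signals, as does any class with a free intercept and output scale.

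The proof pools two samples. The first is a randomized trial whose outcome is $Z$. In the second, the outcome is pure noise and the treatment probability is tilted by $\epsilon f$. The pooled population has a propensity score in $\mathcal G$, and the tilt moves its treatment specific mean by about $\epsilon E(fZ)/4$. Supplied with the second sample, the estimator therefore detects that $Z$ is predictable. We cannot generate that sample, because we do not know $f$. But it is so close to pure noise that a sample of pure noise does the same job with probability at least $\beta^2\exp(-5n\epsilon^2)$.

### 2.1 Consequences for Wald intervals

Consider models $\mathcal M_d$ indexed by a size parameter $d$. We say that they admit *polynomial-time Wald inference* if there are a constant $K\geq 1$, an estimator $\psi_n$ and a standard error $0<s_n\le K/\sqrt n$, both computable in time $\mathrm{poly}(n,d)$, such that

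$$
\sup_{P\in\mathcal M_d}\ \sup_x\Big|P\Big\{\frac{\psi_n-\Psi(P)}{s_n}\le x\Big\}-\Phi(x)\Big|\le Kd^Kn^{-1/K}. \tag{3}
$$

The sample size needed for a given coverage error may thus be any polynomial. A sequence of classes is *agnostically learnable in polynomial time* if accuracy $\gamma$ can be reached in time $\mathrm{poly}(d,1/\gamma)$.

**Corollary 1** *Suppose that, for all $0\le\epsilon\le1/8$, the class $\mathcal G_d$ contains $(1+\epsilon f)/2$ for each $f$ in a nonempty class $\mathcal F_d$, and $\mathcal Q_d$ contains $(1+\epsilon f)/2$ for each $f$ in a possibly empty class $\mathcal F'_d$. If $\mathcal M(\mathcal G_d,\mathcal Q_d)$ admits polynomial-time Wald inference, then $\mathcal F_d$ and $\mathcal F'_d$ are agnostically learnable in polynomial time.*

Hardness results for agnostic learning now transfer to inference. For example, let $W\in\{0,1\}^d$ have an unspecified distribution, and take logistic regression with one interaction term,

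$$
\mathrm{Logit}\,g(W)=b_0+b_1\prod_{j\in S}W_j,\qquad S\text{ unknown}.
$$

Polynomial-time Wald inference in this model would give a polynomial-time agnostic learner for conjunctions. By Kearns et al. (1994), that would give a polynomial-time PAC learner for DNF formulas, a long-standing open problem.

As a second example, let $W$ be standard normal in $\mathbb R^d$, and let $g$ take two unknown values on the two sides of an unknown hyperplane. Assuming subexponential hardness of Learning with Errors, halfspaces are not agnostically learnable in time $\mathrm{poly}(d,1/\gamma)$ under this distribution (Diakonikolas et al., 2023). Under that assumption, polynomial-time Wald inference is impossible in this model. It is then also impossible in every larger model, such as the single-index model with an unknown monotone link.

## 3 Double robust statistical inference when using agnostic learners to target the nuisance estimators

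Let $\mathcal C$ be a nonempty class of covariate sets. Learning $\mathcal C$ will mean learning $\{2\cdot 1_C-1:C\in\mathcal C\}$. Call a set a *cell* if it or its complement belongs to $\mathcal C$. For $L\ge2$, let $\mathcal T_L(\mathcal C)$ consist of the $[1/8,7/8]$-valued functions that are constant on each part of some partition into at most $L$ cells. If $\mathcal C$ is the class of rectangles, this includes the regression trees with $L$ leaves.

**Theorem 2** *Let $\mathcal G\subset\mathcal T_L(\mathcal C)$, $\mathcal Q\subset\mathcal T_L(\mathcal C')$ and $0<2r<\gamma\le1/2$. The following holds for a universal constant $K$.*

**Initial estimators:** *From $\lfloor n/3\rfloor$ observations we can compute $[1/8,7/8]$-valued estimators $g_n$ and $\bar Q_n$. If $g_0\in\mathcal G$, then $\|1/g_n-1/g_0\|\le r$ with probability at least $1-1/n$. If $\bar Q_0\in\mathcal Q$, then $\|\bar Q_n-\bar Q_0\|\le r$ with probability at least $1-1/n$.*

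**Agnostic learners:** *The classes $\mathcal C$ and $\mathcal C'$ can be learned agnostically to accuracy $\gamma$ from $N$ pairs, where*

$$
K\gamma^{-2}(N+\gamma^{-2})\log n\le n .
$$

**Initialization:** *Take three disjoint subsamples of size $m=\lfloor n/3\rfloor$. Compute $\bar Q_n$ and $\omega_n=1/g_n$ from the first. Put $\tau=r/\sqrt\gamma$ and $\phi(x)=\max\{-1,\min(1,x/\tau)\}$. Let $t$ range over the multiples of $1/n$ in $[0,8]$. All batches below are disjoint parts of the second subsample.*

**Updating step for $\bar Q$:** *Start at $\bar Q=\bar Q_n$. Let $H_t=\phi(t-\omega_n)$ and $R=A(Y-\bar Q)$. On each of $\lceil2\log n\rceil$ batches of size $N$, and for each $t$, run the learner for $\mathcal C$ with response $H_tR$. The candidates are the functions $H_t$ and their products with the corresponding outputs. On a further batch, of size a large constant times $\gamma^{-2}\log n$, find the candidate $H$ that maximizes the absolute empirical mean of $HR$. Stop if this maximum is below $3\gamma/4$. Otherwise add $\pm\gamma H/2$ to $\bar Q$, using the sign of that mean, truncate to $[0,1]$, and repeat.*

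**Updating step for $\omega$:** *Start at $\omega=\omega_n$ and proceed in the same way, with $H_t=\phi(t-\bar Q_n)$, $R=(1-A\omega)/7$, the learner for $\mathcal C'$, the increment $\pm7\gamma H/2$, and truncation to $[1,8]$.*

**Final estimator:** *Allow each iteration at most $\lfloor4/\gamma^2\rfloor+1$ rounds, and call the results $\bar Q_n^*$ and $\omega_n^*$. Let $\psi_n$ and $\sigma_n$ be the mean and standard deviation, over the third subsample, of*

$$
D_n=A\omega_n^*(Y-\bar Q_n^*)+\bar Q_n^*,
$$

*and put $s_n=\max(\sigma_n,1/10)/\sqrt m$.*

*Then, for every $P_0\in\mathcal M(\mathcal G,\mathcal Q)$,*

$$
\sup_x\Big|P_0\Big\{\frac{\psi_n-\psi_0}{s_n}\le x\Big\}-\Phi(x)\Big|
\le K\Big\{Lr\sqrt{n\gamma}+\sqrt{\frac{\log n}{n}}\Big\}. \tag{4}
$$

The reduced regressions of van der Laan (2012) correct the residual along functions of the fitted propensity score. Here that correction is made within every cell on which the true propensity score could be constant. The agnostic learner finds the cells that still need it. No condition links the two nuisance errors, and the misspecified fit need not converge.

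Theorems 1 and 2 together give an exact characterization.

**Corollary 2** *Let $\mathcal G_d=\mathcal T_L(\mathcal C_d)$ and $\mathcal Q_d=\mathcal T_L(\mathcal C'_d)$, with $2\le L\le\mathrm{poly}(d)$. Suppose that each model, when correct, can be fitted in polynomial time with squared $L^2(\mu)$ error at most $\mathrm{poly}(d,\log n)/n$, with probability at least $1-n^{-2}$. Then $\mathcal M(\mathcal G_d,\mathcal Q_d)$ admits polynomial-time Wald inference if and only if $\mathcal C_d$ and $\mathcal C'_d$ are both agnostically learnable in polynomial time.*

## 4 Statistical inference when the treatment mechanism is an unknown eligibility rule

Let $W$ consist of $k$ independent categorical covariates, each uniform on $\{1,\dots,d\}$. A subject is eligible if every covariate takes an admissible level, and the probability of treatment depends only on eligibility:

$$
g(W)=t_0+(t_1-t_0)\prod_{j=1}^k 1\{W_j\in S_j\}. \tag{5}
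$$

The unknowns are $t_0,t_1\in[1/8,7/8]$ and the sets $S_j$, with $d/4\le|S_j|\le3d/4$. Let $\mathcal M_{k,d}$ be the model with this propensity score and an unrestricted outcome regression.

Our lower bound uses the *noisy $k$-XOR problem*. Hidden vectors $x_1,\dots,x_k\in\{-1,1\}^d$ are drawn uniformly. Given $d^s$ independent pairs $(W,Z)$ with $Z\in\{-1,1\}$, one must decide between

$$
E(Z\mid W)=\tfrac12\prod_{j=1}^k x_j(W_j)\qquad\text{and}\qquad E(Z\mid W)=0 .
$$

An algorithm solves the problem if its two acceptance probabilities differ by at least $1/2$ for all large $d$.

**Weak XOR assumption:** For every $s$ there is a $k$ for which no polynomial-time algorithm solves the problem.

**Strong XOR assumption:** For every $s$ and $\zeta\in(0,1)$ there is a $k$ for which no algorithm solves it in time $\exp(d^{1-\zeta})$.

These are unproved. Assumptions of this type go back to Feige (2002) and Alekhnovich (2003), and Daniely (2016) used one to show hardness of agnostic learning. Known methods with running time $\exp(d^{1-\zeta})$ need about $d^{1+\zeta(k/2-1)}$ pairs (Raghavendra et al., 2017), and sum-of-squares lower bounds match this trade-off (Kothari et al., 2017).

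**Theorem 3** *Fix $c\in(0,1/5)$ and let $d=\lfloor n^c\rfloor$.*

**Fitting the propensity score:** *For every $k$ there is an estimator, computed in $O(kn)$ operations, such that $\|g_n-g_0\|\le K_k\sqrt{d\log n/n}$ with probability at least $1-n^{-2}$, for all $P_0\in\mathcal M_{k,d}$ and all large $n$.*

**Inference with unlimited computation:** *For every $k$ there are Wald intervals of length $O(n^{-1/2})$ whose coverage tends to the nominal level uniformly over $\mathcal M_{k,d}$.*

**Inference in polynomial time:** *Say that an estimator attains $\rho_n$ if $|\psi_n-\psi_0|\le\rho_n$ with probability at least $2/3$, for all $P_0\in\mathcal M_{k,d}$ and all large $n$. Under the weak XOR assumption, there is a $k$ for which no polynomial-time estimator attains $\sqrt{\log n/n}$. Under the strong XOR assumption, for every $\zeta\in(0,1)$ there is a $k$ for which no polynomial-time estimator attains $\sqrt{d^{1-\zeta}/n}$.*

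The untargeted inverse probability weighted estimator, with sample splitting, has error $O_P(\sqrt{d\log n/n})$. Under the strong assumption, polynomial-time targeting therefore gains almost nothing, whereas exhaustive search removes the whole factor $\sqrt d$. This happens although the covariate distribution is known and the propensity estimator converges faster than $n^{-2/5}$.

## 5 Statistical inference at a fixed distribution when using polynomial-time estimators

The theorems of van der Laan (2012) concern one distribution as $n$ grows, so they might seem to escape lower bounds that require uniformity. The next result is pointwise, and it uses the basic assumption of cryptography.

We assume that there are one-way functions secure against polynomial-size circuits. By Håstad et al. (1999) and Goldreich et al. (1986), there is then a *pseudorandom function*. This is a polynomial-time computable family $F_\kappa:\{0,1\}^\lambda\to\{-1,1\}$, indexed by keys $\kappa\in\{-1,1\}^\lambda$, with the following property. Give a circuit oracle access either to $F_\kappa$ with a uniform key or to a uniformly random function. For each polynomial $p$, the difference between its two acceptance probabilities tends to zero as $\lambda\to\infty$, uniformly over circuits of size $p(\lambda)$.

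**Theorem 4** *Assume that such one-way functions exist. Let $a,b\ge0$ be rational with $0<a+b<1/2$, and let $\zeta>0$. There are a model $\mathcal M$, which does not depend on $n$ and has a known covariate distribution on finite strings, and a probability measure $\Pi$ on $\mathcal M$, with the following properties.*

**Nuisance estimation:** *There are polynomial-time estimators with $\|g_n-g_0\|_\infty\le n^{-a}$ and $\|\bar Q_n-\bar Q_0\|_\infty\le n^{-b}$, with probability tending to one uniformly over $\mathcal M$.*

**Inference with unlimited computation:** *Some estimator of $\psi_0$ is asymptotically linear uniformly over $\mathcal M$, with a bounded influence curve.*

**Inference in polynomial time:** *For $\Pi$-almost every $P_0$, no polynomial-time estimator satisfies*

$$
\psi_n-\psi_0=O_{P_0}(n^{-a-b-\zeta}).
$$

By (1), the ordinary double robust estimator with sample splitting has error $O_P(n^{-a-b})$. It is thus nearly optimal among all polynomial-time procedures, including those designed with full knowledge of the model and of the nuisance estimators.

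Take $a$ close to $1/2$, $b=0$ and $\zeta<1/2-a$. Then the propensity score is estimated in supremum norm at almost the parametric rate, and no polynomial-time estimator of $\psi_0$ is root-$n$ consistent. This does not contradict the existing theorems on double robust inference. It shows that their additional conditions do not follow from a convergence rate, and that no polynomial-time change to the targeting step can make them follow.

## 6 Discussion

A convergence rate describes how a nuisance estimator behaves when its model is correct. Theorem 1 shows that inference with one correct model also requires the ability to search that model for correlation with an arbitrary response. Theorem 2 shows, for piecewise constant models, that this ability is enough. The search is easy over the coordinates of a linear model, which agrees with the positive results for sparse regression. For richer classes, the adversarial optimization in existing methods reflects a difficulty that every valid method must face.

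There are three limitations. First, the impossibility statements in Theorems 3 and 4 rest on hardness assumptions, although Theorems 1 and 2 and both corollaries do not. Second, the exact equivalence covers piecewise constant models with nearly parametric initial estimators; for general classes we prove only necessity. Third, the model in Theorem 4 is artificial. Its role is to rule out a general theorem, and it does not say that calibration or targeting will fail on a particular data set.

It remains to characterize polynomial-time inference for smooth classes with rates between $n^{-1/4}$ and $n^{-1/2}$, and to find useful restrictions on the second nuisance parameter under which the search becomes easy.

## Appendix

### Proof of Theorem 1.

Note that $\epsilon\le\gamma/4\le1/8$. We first obtain a predictor with a small correlation, and then amplify it.

**Lemma 1** *Assume the conditions of Theorem 1. Let $\eta=\min\{\rho,\beta/(2n)\}$ and $\alpha\in(0,1)$. There is a routine that uses $\mathrm{poly}(M,\log(2/\alpha))$ pairs and returns a list of $[-1,1]$-valued functions, each evaluated with at most two calls to $\psi_n$. The length of the list and the cost of producing it are at most $\mathrm{poly}(M,\log(2/\alpha))e^{5n\epsilon^2}$. If $|EfZ|\ge\gamma$ for some $f\in\mathcal F$, then with probability at least $1-\alpha$ the list contains an $h$ with $|EhZ|\ge\eta$.*

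**Proof of Lemma 1:** By random rounding we may assume $Z\in\{-1,1\}$. Put $q=E(Z\mid W)$ and fix $f$ with $|Efq|\ge\gamma$. The list will include the constant $1$, so we may also assume $|Eq|\le\rho$.

*Step 1: two distributions in the model.* Let $V=A(2Y-1)$. A distribution of $O$ with covariate distribution $\mu$ is determined by the pair $(g,v)$, where $v=E(V\mid W)=g(2\bar Q-1)$. Mixing two such distributions averages their pairs, and

$$
\Psi=\tfrac12+\tfrac12E(v/g).
$$

We convert $(W,Z)$ into an observation as follows. In case (a), let $A$ be a fair coin and set $V=AZ$. In case (b), set $A=(1+Z)/2$ and let $V$ be $A$ times a fair sign. Call the resulting distribution $R_1$. If $Z$ is first replaced by an independent fair sign, both conversions give the distribution $R_0$ with pair $(1/2,0)$.

We now specify a distribution $R_f$, used only in the analysis, and put

$$
P^{(1)}=\tfrac12R_1+\tfrac12R_f,\qquad P^{(0)}=\tfrac12R_0+\tfrac12R_f .
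$$

In case (a), $R_1$ has pair $(1/2,q/2)$, and we give $R_f$ the pair $(1/2+\epsilon f,0)$. Both mixtures have propensity score $(1+\epsilon f)/2\in\mathcal G$. Their outcome regressions are

$$
\bar Q^{(1)}=\frac12+\frac{q}{4(1+\epsilon f)},\qquad \bar Q^{(0)}=\frac12,
$$

which lie in $[1/8,7/8]$. Since $|(1+\epsilon f)^{-1}-1+\epsilon f|\le4\epsilon^2/3\le\epsilon\gamma/3$,

$$
|\Psi(P^{(1)})-\Psi(P^{(0)})|\ge\tfrac14\big(\tfrac23\epsilon\gamma-\rho\big)\ge3\rho .
$$

Also $\chi^2(R_f\,\|\,R_0)=4\epsilon^2Ef^2\le5\epsilon^2$.

In case (b), $R_1$ has pair $((1+q)/2,0)$, and we give $R_f$ the pair $(1/2,\epsilon f(1+q/2))$. Then $P^{(1)}$ has propensity score $(1+q/2)/2$ and outcome regression $(1+\epsilon f)/2\in\mathcal Q$. The distribution $P^{(0)}$ has propensity score $1/2\in\mathcal G$ and outcome regression $\{1+\epsilon f(1+q/2)\}/2$. All these functions lie in $[1/8,7/8]$. The two values of $\Psi$ differ by $\epsilon|Efq|/4\ge6\rho$, and

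$$
\chi^2(R_f\,\|\,R_0)=2\epsilon^2E\{f^2(1+q/2)^2\}\le5\epsilon^2.
$$

In both cases the two mixtures belong to the model and their targets differ by at least $3\rho$. Write $\psi_-<\psi_+$ for these targets. The interval $[\psi_-+\rho,\psi_+-\rho)$ contains some $t\in\rho\mathbb Z\cap[0,1]$. By (2),

$$
|P^{(1)}(\psi_n\le t)-P^{(0)}(\psi_n\le t)|\ge2\beta. \tag{6}
$$

*Step 2: removing the dependence on $f$.* A *filler* $\Xi$ consists of $n$ independent fair coins and $n$ observations. Given a filler and $n$ pairs $(w_i,z_i)$, form a data set as follows. According to the $i$th coin, place in position $i$ either the $i$th filler observation or the conversion of $(w_i,z_i)$. Let $\varphi$ be the indicator that $\psi_n\le t$ on this data set.

For fixed $\Xi$, let $\Delta(\Xi)$ be the expectation of $\varphi$ when the pairs are copies of $(W,Z)$, minus its expectation when their labels are replaced by fair signs. If the filler observations are drawn from $R_f$, the two data sets are samples from $P^{(1)}$ and $P^{(0)}$. Hence (6) gives $E_{R_f}|\Delta|\ge2\beta$. Because $|\Delta|\le1$, the event $G=\{|\Delta(\Xi)|\ge\beta\}$ has probability at least $\beta$ under $R_f$. By the Cauchy–Schwarz inequality,

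$$
\beta^2\le \Pr\nolimits_{R_f}(G)^2\le \Pr\nolimits_{R_0}(G)\{1+\chi^2(R_f\,\|\,R_0)\}^n\le \Pr\nolimits_{R_0}(G)\,e^{5n\epsilon^2}. \tag{7}
$$

Fillers from $R_0$ can be generated from draws of $W$ alone.

*Step 3: from a test to a predictor.* A *seed* consists of a uniform index $j\in\{1,\dots,n\}$, $n$ copies of $(W,Z)$ whose labels after position $j$ are replaced by fair signs, and all coins used by the conversions and by $\psi_n$. Given a filler, a threshold and a seed, let $\varphi(w,z)$ be the value of $\varphi$ when the $j$th pair is set to $(w,z)$. Define

$$
h(w)=\tfrac12\{\varphi(w,1)-\varphi(w,-1)\}.
$$

Then $\varphi(w,z)-zh(w)$ does not depend on $z$. Consequently, for fixed $j$, the average of $E\{h(W)Z\}$ over seeds is the change in the expectation of $\varphi$ when the number of true labels increases from $j-1$ to $j$. These changes sum to $\Delta(\Xi)$. The average over all seeds is therefore $\Delta(\Xi)/n$. Since $|h|\le1/2$, for each $\Xi\in G$ a random seed gives $|EhZ|\ge\beta/(2n)$ with probability at least $\beta/n$.

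The routine draws $\lceil\beta^{-2}e^{5n\epsilon^2}\log(2/\alpha)\rceil$ fillers from $R_0$ and, independently, $\lceil(n/\beta)\log(2/\alpha)\rceil$ seeds. It lists the constant $1$ and the function $h$ for every combination of filler, seed and threshold in $\rho\mathbb Z\cap[0,1]$. By (7), some filler belongs to $G$ except with probability $\alpha/2$. For the first such filler, some seed succeeds except with probability $\alpha/2$. $\square$

The amplification step is standard. We state it in a form that also serves Theorem 2.

**Lemma 2** *Let $(W,A,X)$ satisfy $A\in\{0,1\}$ and $E(X\mid W)=E(A\mid W)u_0(W)$. Suppose that $u_0$ takes values in a closed interval $I$ of length at most $\Lambda$, where $\Lambda\ge1$, and that $R(u)=\{X-Au(W)\}/\Lambda$ lies in $[-1,1]$ for all $I$-valued $u$. Call some of these functions $u$ bad. Suppose a routine, given $u$ and fresh data, lists at most $M'$ functions with values in $[-1,1]$. Suppose that, when $u$ is bad, the list contains an $h$ with $|EhR(u)|\ge\eta$ with probability at least $1-\alpha$.*

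*Run the following for at most $T=\lfloor4/\eta^2\rfloor+1$ rounds. Obtain a list and estimate each $EhR(u)$ on a fresh batch of size $O(\eta^{-2}\log(2M'/\alpha))$. Stop if all estimates are below $3\eta/4$ in absolute value. Otherwise take the $h$ with the largest absolute estimate, add $\pm\Lambda\eta h/2$ to $u$ according to its sign, and truncate to $I$.*

*With probability at least $1-2T\alpha$, the final $u$ is not bad, and no update occurs if the initial $u$ satisfies $\|u-u_0\|<\eta/2$.*

**Proof of Lemma 2:** Apply Hoeffding's inequality conditionally on the past in each round. With the stated probability, all estimates are within $\eta/4$ of their expectations, and the routine succeeds whenever the current $u$ is bad. Work on this event.

At an update, absorb the sign into $h$. Then $E\{Ah(u_0-u)\}=\Lambda EhR(u)\ge\Lambda\eta/2$. The quantity $E\{A(u-u_0)^2\}$ thus decreases by at least

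$$
2(\Lambda\eta/2)^2-(\Lambda\eta/2)^2=\Lambda^2\eta^2/4,
$$

and truncation cannot increase it. It starts at no more than $\Lambda^2$, so the stopping rule is met within $T$ rounds. At that point every listed $h$ has $|EhR(u)|<\eta$, and so $u$ is not bad. The last claim follows from $|EhR(u)|\le\|u-u_0\|$. $\square$

To prove the theorem, apply Lemma 2 with $A=1$, $X=Z$, $I=[-1,1]$, $\Lambda=2$ and initial value $u=0$. Take $\eta$ from Lemma 1 and $\alpha=1/(6T)$. Let $\mathrm{sign}(0)=1$, and call $u$ bad if

$$
|EfR(u)|\ge\gamma\ \text{ for some }f\in\mathcal F,\qquad\text{or}\qquad |E\,\mathrm{sign}(u)R(u)|\ge\eta .
$$

The routine is that of Lemma 1, applied to the response $R(u)$, with $\mathrm{sign}(u)$ added to the list. With probability at least $2/3$ the final $u$ is not bad. In that case, for all $f\in\mathcal F$,

$$
|EfZ|\le E|u|+2\gamma\le E\{\mathrm{sign}(u)Z\}+2\eta+2\gamma\le E\{\mathrm{sign}(u)Z\}+3\gamma .
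$$

We return $\mathrm{sign}(u)$. The number of rounds and the logarithm of the list length are polynomial in $M$, which gives the stated costs. $\square$

### Proof of Corollary 1.

Given $\gamma\le1/2$, put $\beta=\gamma/(144K)$. Choose $n=\mathrm{poly}(d,1/\gamma)$ so that $\sqrt n\ge5/\gamma$ and the right side of (3) is at most $\beta$. Set $\rho=\gamma/(24\sqrt n)$. Then $\rho\le\gamma^2/100$ and $\epsilon=n^{-1/2}$. Since $s_n\le K/\sqrt n$ and $\Phi(x)\ge1/2+x/3$ on $[0,1]$, both probabilities in (2) are at least

$$
\Phi\{\gamma/(24K)\}-\beta\ge\tfrac12+\beta .
$$

Theorem 1 applies with $n\epsilon^2=1$, in case (a) to $\mathcal F_d$ and in case (b) to $\mathcal F'_d$. $\square$

### Proof of Theorem 2.

Condition on the first subsample, and put $\omega_0=1/g_0$. Both iterations are instances of Lemma 2 with $\eta=\gamma$ and $\alpha=n^{-2}$. For $\bar Q$, take $X=AY$, $I=[0,1]$ and $\Lambda=1$. For $\omega$, take $X=1$, $I=[1,8]$ and $\Lambda=7$.

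In either iteration, call the current function bad if $|E\,1_CH_tR|\ge2\gamma$ for some $t$ and some cell $C$ of the class used in that iteration. We can write $1_C=(1\pm f)/2$ with $f$ in the class being learned. Badness therefore implies $|EH_tR|\ge2\gamma$ or $|EfH_tR|\ge2\gamma$. In the first case $H_t$ is a successful candidate. In the second, one of the runs for this $t$ returns an $h$ with $EhH_tR\ge\gamma$, except with probability at most $n^{-2}$.

There are $O(n\log n)$ candidates per round, so the sample size condition supplies all batches. It also gives $T=O(n)$. Outside an event of probability $O(1/n)$, the conclusions of Lemma 2 hold for both iterations and the correctly specified initial estimator has error at most $r$. We work outside that event.

Suppose that $g_0\in\mathcal G$. Since $r<\gamma/2$, we have $\omega_n^*=\omega_n$. Put $e=\omega_0-\omega_n$ and $R=A(Y-\bar Q_n^*)$. By (1),

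$$
P_0D_n-\psi_0=-E(eR).
$$

Pointwise, $|e-\tau\phi(e)|\le e^2/\tau$. If $\omega_0$ equals $t_l$ on the cell $C_l$, then

$$
\tau\phi(e)=\tau\sum_{l\le L}1_{C_l}\,\phi(t_l-\omega_n).
$$

Rounding each $t_l$ to the grid changes this function by at most $1/n$. Because $\bar Q_n^*$ is not bad,

$$
|E(eR)|\le2L\gamma\tau+\frac{r^2}{\tau}+\frac1n=(2L+1)r\sqrt\gamma+\frac1n. \tag{8}
$$

Suppose instead that $\bar Q_0\in\mathcal Q$. Then $\bar Q_n^*=\bar Q_n$. With $e=\bar Q_0-\bar Q_n$ and $R=(1-A\omega_n^*)/7$, we have $P_0D_n-\psi_0=-7E(eR)$, and the same argument gives (8).

Now condition on the first two subsamples. The values of $D_n$ on the third are independent and identically distributed, with $|D_n|\le9$. Their variance satisfies

$$
\sigma^2\ge E\{A(\omega_n^*)^2\bar Q_0(1-\bar Q_0)\}\ge7/512>1/100 .
$$

By the Berry–Esseen theorem, $\sqrt m(\psi_n-P_0D_n)/\sigma$ is within $O(n^{-1/2})$ of the standard normal in Kolmogorov distance. By Hoeffding's inequality, $\sqrt m\,s_n/\sigma=1+O(\sqrt{\log n/n})$ except with probability $O(1/n)$. Finally, (8) shows that the bias shifts the standardized statistic by $O(Lr\sqrt{n\gamma}+n^{-1/2})$. Since $\Phi'(x)$ and $x\Phi'(x)$ are bounded, these three facts give (4). $\square$

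### Proof of Corollary 2.

Necessity follows from Corollary 1, since $\mathcal T_L(\mathcal C)$ contains $\{1+\epsilon(2\cdot1_C-1)\}/2$ for $C\in\mathcal C$.

For sufficiency, truncate the initial estimators to $[1/8,7/8]$, so that $|1/g_n-1/g_0|\le64|g_n-g_0|$. For some constant $K'\ge1$ we can take $r^2=K'(d\log n)^{K'}/n$ and $N\le K'(d/\gamma)^{K'}$. Choose $\gamma=n^{-1/(2K'+8)}$. Then

$$
\gamma^{-2}(N+\gamma^{-2})\le(K'+1)d^{K'}\sqrt n .
$$

All conditions of Theorem 2 hold once $n$ exceeds a polynomial in $d$. The right side of (4) is then at most $\mathrm{poly}(d,\log n)\sqrt\gamma$, and the algorithm runs in polynomial time. For smaller $n$, the bound (3) is vacuous if $K$ is large enough. $\square$

### Proof of Theorem 3.

**Fitting the propensity score.** Put $\Delta=t_1-t_0$. By (5),

$$
E(A\mid W_j=i)=t_0+\Delta\,p_j\,1\{i\in S_j\},\qquad p_j=\prod_{j'\ne j}\frac{|S_{j'}|}{d}\ge4^{1-k}.
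$$

Estimate this conditional mean by the average of $dA\,1\{W_j=i\}$ over half of the sample. These variables are bounded by $d$ and have variance at most $d$. By Bernstein's inequality, all $kd$ estimates have error at most $\nu=K\sqrt{d\log n/n}$, except with probability $n^{-3}$.

For each $j$, let $\hat S_j$ contain the levels whose estimate exceeds the midpoint of the largest and smallest estimates. Partition the covariate space into $\prod_j\hat S_j$, $\prod_j\hat S_j^c$ and the remainder. If $|\Delta|>4^k\nu$, then either $\hat S_j=S_j$ for all $j$ or $\hat S_j=S_j^c$ for all $j$, according to the sign of $\Delta$. In this case $g_0$ is constant on each part. Otherwise $g_0$ varies by at most $4^k\nu$ over the whole space.

On each nonempty part $C$, estimate the mean of $A$ by averaging $A1_C/\mu(C)$ over the other half of the sample, and truncate to $[1/8,7/8]$. A part with $\mu(C)\le\log n/n$ contributes at most $\log n/n$ to the squared error. For each other part, Bernstein's inequality bounds the contribution of sampling error by $O(\log n/n)$, except with probability $n^{-3}$. This proves the first claim.

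**Inference with unlimited computation.** Let $\mathcal C$ be the class of eligible sets in (5). It has at most $2^{kd}$ members, so exhaustive maximization of the absolute empirical correlation learns it from $N=O(kd/\gamma^2)$ pairs. Apply Theorem 2 with $L=2$, $\mathcal Q=\emptyset$, $\bar Q_n=1/2$, and $\mathcal C'$ consisting of the whole space. Take $\gamma=n^{-1/5}$ and $r$ of order $\sqrt{d\log n/n}$. Since $c<1/5$, the conditions hold for large $n$. The bound (4) is $O(\sqrt{n^{c-1/5}\log n})$, which tends to zero.

**Inference in polynomial time.** Suppose an estimator attains one of the two stated values of $\rho_n$. Given $d$, let $n=\lceil d^{1/c}\rceil$. Apply case (a) of Theorem 1 to $\mathcal F=\{2\cdot1_C-1:C\in\mathcal C\}$, with $\rho=\rho_n$, $\beta=1/6$ and $\gamma=2^{-k}/12$. Its conditions hold for large $d$.

Since $M\le6n^{3/2}$, the learner uses at most $d^s/2$ pairs, for an exponent $s\ge2$ that depends on $c$ but not on $k$. Additional covariates can be simulated. We choose $k$ from the weak assumption with this $s$, or from the strong assumption with $s$ and $\zeta/2$. The running time is

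$$
\mathrm{poly}(n)\exp(K_k\,n\rho_n^2).
$$

This is polynomial if $\rho_n^2=\log n/n$. If $\rho_n^2=d^{1-\zeta}/n$, it is $o(\exp(d^{1-\zeta/2}))$.

Run the learner on the XOR pairs. Under the first hypothesis, put $S_j=\{i:x_j(i)=1\}$ and $C=\prod_jS_j$. With probability tending to one, every $|S_j|/d$ is within $d^{-1/4}$ of $1/2$. Then $C\in\mathcal C$, and

$$
E\{(2\cdot1_C-1)Z\}=\mu(C)-EZ=2^{-k}+o(1).
$$

With probability at least $2/3-o(1)$, the output therefore has $EhZ\ge2^{-k-1}$. Under the second hypothesis, $EhZ=0$ for every $h$. Accept if the empirical mean of $hZ$ on $d$ further pairs exceeds $2^{-k-2}$. The two acceptance probabilities differ by at least $2/3-o(1)$, contrary to the assumption. $\square$

### Proof of Theorem 4.

**The model.** Choose a rational $\xi>0$ so small that

$$
\xi<\tfrac12-a-b,\qquad \xi\le\frac{a+b}{4},\qquad \frac{a+b}{1-2\xi}<a+b+\zeta .
$$

For each level $\ell\ge1$, define

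$$
\epsilon_\ell=\tfrac14 2^{-a\ell},\qquad \delta_\ell=\tfrac14 2^{-b\ell},\qquad \lambda_\ell=3\ell+\lceil2^{\xi\ell}\rceil,
$$

$$
m_\ell=\lceil2^{(1-2a-2\xi)\ell}\rceil,\qquad m'_\ell=\lceil2^{(1-2b-2\xi)\ell}\rceil .
$$

The parameters at level $\ell$ are a *message* $(\theta_\ell,\kappa_\ell)\in\{-1,1\}\times\{-1,1\}^{\lambda_\ell}$ and two arrays of signs, $x$ and $x'$. Each array has $\lambda_\ell+1$ rows, of lengths $m_\ell$ and $m'_\ell$ respectively. In each array, the product of the entries of a row equals the corresponding sign of the message. The model $\mathcal M$ allows all such parameters. Under $\Pi$, the levels are independent, the message is uniform, and the arrays are independent and uniform given the message.

The covariate is $W=(J,B,S,U)$. The variables $J,B,S$ are independent, with $P(J=\ell)=\pi_\ell=1/\{\ell(\ell+1)\}$, with $B$ uniform on $\{1,2,3\}$, and with $S$ a fair sign. Given $J=\ell$ and $B$, the variable $U$ is uniform on the set shown below, independently of $S$. Put $\sigma=SF_{\kappa_\ell}(U)$ when $B=3$, padding the argument with zeros.

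| $B$ | Range of $U$ | $g$ | $\bar Q$ |
|---|---|---|---|
| 1 | positions of $x$ | $(1+\epsilon_\ell x_U)/2$ | $1/2$ |
| 2 | positions of $x'$ | $1/2$ | $(1+\delta_\ell Sx'_U)/2$ |
| 3 | $\{0,1\}^{3\ell}$ | $(1+\epsilon_\ell\sigma)/2$ | $\dfrac12+\dfrac{\theta_\ell\delta_\ell\sigma}{2(1+\epsilon_\ell\sigma)}$ |

All these functions lie in $[1/8,7/8]$, and a covariate at level $\ell$ has $O(\ell)$ bits. Averaging over $S$ gives

$$
\psi_0=\frac12-\sum_{\ell\ge1}c_\ell\theta_\ell,\qquad c_\ell=\frac{\pi_\ell\epsilon_\ell\delta_\ell}{6(1-\epsilon_\ell^2)}. \tag{9}
$$

**Nuisance estimation.** For $\ell\le\log_2n$, estimate each entry of $x$ by the sign of the sum of $2A-1$ over the observations at that position. Estimate each entry of $x'$ in the same way from $SA(2Y-1)$.

A position of $x$ has probability $p=\pi_\ell/\{3(\lambda_\ell+1)m_\ell\}$. Bernstein's inequality bounds its error probability by $\exp(-np\epsilon_\ell^2/K)$, and

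$$
np\epsilon_\ell^2\asymp n\ell^{-2}2^{-(1-\xi)\ell}\ge n^\xi/(\log_2n)^2 .
$$

The same bound, up to constants, holds for $x'$. There are polynomially many positions. Hence all arrays, and with them all messages, are recovered at these levels with probability tending to one uniformly.

Use the formulas in the table at these levels, computed to within $n^{-2}$, and use $1/2$ at higher levels. At the higher levels, $|g_0-1/2|\le\epsilon_\ell\le n^{-a}$ and $|\bar Q_0-1/2|\le\delta_\ell\le n^{-b}$. This proves the first claim.

**Inference with unlimited computation.** Let $\ell^*=\lceil\log_2n/(a+b)\rceil$. The messages at levels up to $\ell^*$ have $O(n^{1/4})$ bits in total, and they determine both nuisance functions on $\{B=3,J\le\ell^*\}$. On this set, fit $g_0$ and $\bar Q_0$ by least squares over all messages, using the treated observations for $\bar Q_0$. Bernstein's inequality for the excess losses and a union bound give squared errors $O_P(n^{-3/4})$ on this set. On $\{B=3,J>\ell^*\}$, set both fits to $1/2$. Call the fits $\hat g$ and $\hat Q$.

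Compute the fits on each half of the sample, and average

$$
\frac12+1\{B=3\}\Big\{\frac{A}{\hat g}(Y-\hat Q)+\hat Q-\frac12\Big\} \tag{10}
$$

over the other half. Combine the two averages. Since $E(\bar Q_0\mid B)=1/2$ for $B=1,2$, identity (1) bounds the conditional bias by

$$
O_P(n^{-3/4})+O(\epsilon_{\ell^*}\delta_{\ell^*})=o_P(n^{-1/2}).
$$

Also $P(J>\ell^*)\to0$, so (10) converges in $L^2(P_0)$ to the same expression with $g_0$ and $\bar Q_0$. By Chebyshev's inequality, applied conditionally on the training half, the estimator is asymptotically linear. Its influence curve is that limit minus $\psi_0$. All bounds are uniform over $\mathcal M$.

**Inference in polynomial time.** Fix an estimator whose running time is polynomial in the length of its input. Let $\ell=\ell(n)=\lceil\log_2n/(1-2\xi)\rceil$. Condition on the parameters at all other levels. We show that, uniformly in those parameters,

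$$
\Pr(|\psi_n-\psi_0|<c_\ell/2)\le\tfrac12+o(1), \tag{11}
$$

where the probability includes the draw of the level-$\ell$ parameters.

With probability $1-O(1/n)$, all $J_i$ are at most $n^2$, and the values $U_i$ with $J_i=\ell$ and $B_i=3$ are distinct. Condition on any such covariates.

We first show that the arrays hide the message. Consider a row of $x$ whose product is $z$. Let $n_u$ be the number of observations at its position $u$, and let $\nu_u^\pm$ be their joint distribution when $x_u=\pm1$. After averaging over the row, the distribution of its data is

$$
\bigotimes_u\frac{\nu_u^++\nu_u^-}{2}\ +\ z\bigotimes_u\frac{\nu_u^+-\nu_u^-}{2}. \tag{12}
$$

The Hellinger affinity of $\nu_u^+$ and $\nu_u^-$ is $(1-\epsilon_\ell^2)^{n_u/2}$, so their total variation distance is at most $\epsilon_\ell\sqrt{n_u}$. By the inequality between arithmetic and geometric means, the second term of (12) has total absolute mass at most

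$$
\prod_u\epsilon_\ell\sqrt{n_u}\le\Big(\frac{n\epsilon_\ell^2}{m_\ell}\Big)^{m_\ell/2}\le4^{-m_\ell}.
$$

The last step uses $n\le2^{(1-2\xi)\ell}$. For $x'$, the affinity per observation is at least $(1-\delta_\ell^2)^{1/2}$, and the same argument gives $4^{-m'_\ell}$. The rows are independent given the message. We may therefore replace all level-$\ell$ data with $B\in\{1,2\}$ by data independent of the message, at a cost in total variation of at most

$$
(\lambda_\ell+1)(4^{-m_\ell}+4^{-m'_\ell})=o(1).
$$

Next, by (9), the number $\psi_0+c_\ell\theta_\ell$ is determined by the other levels. Choose a dyadic number $t$ with $O(\log n)$ bits within $c_\ell/2$ of it. Guess $\theta_\ell=1$ exactly when $\psi_n<t$. The event in (11) implies that this guess is correct.

Consider the following test of an oracle function. Draw $\theta_\ell$, generate the observations with $J=\ell$ and $B=3$ using the oracle in place of $F_{\kappa_\ell}$, add the remaining data, run the estimator, and accept if the guess is correct. The remaining data and all random choices are independent of the key and can be hard-wired. The input has length $O(n^3)$. The test is thus a mixture of oracle circuits of size $\mathrm{poly}(n)=\mathrm{poly}(\lambda_\ell)$. Its acceptance probability changes by $o(1)$ if the oracle is replaced by a uniformly random function.

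With a random function, the signs $\sigma_i$ are independent and fair, because the queried points are distinct. When $B=3$,

$$
E(A\mid W)=\frac{1+\epsilon_\ell\sigma}{2},\qquad E\{A(2Y-1)\mid W\}=\frac{\theta_\ell\delta_\ell\sigma}{2}.
$$

These two means determine the distribution of $(A,Y)$. Their averages over $\sigma$ are $1/2$ and $0$, whatever the value of $\theta_\ell$. The data are then independent of $\theta_\ell$, and the guess is correct with probability $1/2$. This proves (11).

It remains to pass to a fixed distribution. Put $p_n(P_0)=P_0(|\psi_n-\psi_0|<c_{\ell(n)}/2)$. If a set $\mathcal E\subset\mathcal M$ depends on finitely many levels, then (11) and $\ell(n)\to\infty$ give

$$
\limsup_n\int_{\mathcal E}p_n\,d\Pi\le\tfrac12\Pi(\mathcal E).
$$

Every measurable set can be approximated in $\Pi$-measure by such sets, and $0\le p_n\le1$, so the inequality holds for all measurable $\mathcal E$. For $\mathcal E=\{p_n\to1\}$, dominated convergence gives $\Pi(\mathcal E)\le\Pi(\mathcal E)/2$. Hence $\Pi(\mathcal E)=0$.

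Finally,

$$
c_{\ell(n)}\asymp n^{-(a+b)/(1-2\xi)}(\log n)^{-2},
$$

which is of larger order than $n^{-a-b-\zeta}$. Every $P_0$ at which $\psi_n-\psi_0=O_{P_0}(n^{-a-b-\zeta})$ therefore belongs to the null set $\mathcal E$. There are only countably many polynomial-time algorithms, so one null set serves for all of them. $\square$
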